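# Exact Euclidean Projections in a Constant Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Ye (2009) project a vector of length $n$ onto the $\ell_1$ ball by finding the root of an auxiliary function. On normal and uniform data, their improved bisection takes about two iterations when started from the root of the previous problem. We ask how many function evaluations the *exact* root requires when the entries are i.i.d. from an *arbitrary, unknown* distribution. We show that improved bisection takes $O(\log n)$ evaluations in expectation, and that this is optimal among all methods, even those given the previous root. We then propose an algorithm that is warm started with the previous auxiliary function instead of its root. Its expected number of evaluations is bounded by an absolute constant, for every distribution, dimension and radius. Both upper bounds rest on a distribution-free theorem that separates the root from the entries.

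## 1. Introduction

For $\mathbf v\in\mathbb R^n$ and $z>0$, the point of the $\ell_1$ ball of radius $z$ nearest to $\mathbf v$ is

$$\pi(\mathbf v)=\arg\min_{\|\mathbf x\|_1\le z}\tfrac12\|\mathbf x-\mathbf v\|^2 .$$

Let $u_i=|v_i|$, and let $\lambda^\star$ be the unique real root of

$$f(\lambda)=\sum_{i=1}^n(u_i-\lambda)_+-z. \tag{1}$$

Then $\pi(\mathbf v)$ is obtained by soft thresholding at $\max(\lambda^\star,0)$. An *evaluation* at $\lambda$ returns $f(\lambda)$ and the count $N(\lambda)=|\{i:u_i>\lambda\}|$, which is minus the right derivative of $f$. It costs one read-only pass over the data, or one round of summation if the data are distributed. The methods that we consider know $n$, $z$ and $u_{\max}=\max_i u_i$, and otherwise access $\mathbf u$ only through evaluations. They stop when they evaluate $f$ at $\lambda^\star$.

Median finding gives the projection in linear time (Brucker, 1984; see also Duchi et al., 2008), but it manipulates individual entries over about $\log n$ rounds. Among the methods based on evaluations, bisection is only approximate. The algorithm of Michelot (1986) is Newton's method for (1) (Cominetti et al., 2014). It is exact, but takes quadratic time in the worst case (Condat, 2016). Dai and Chen (2022) gave average-case analyses for uniformly distributed entries. Liu and Ye (2009) combined Newton, secant and bisection steps into *improved bisection*. They reported at most seven iterations on average from a cold start, and about two from the root of an independent previous problem. We know of no distribution-free analysis of these methods.

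In this paper, we ask whether such behavior follows from independent sampling alone. Let $u_1,\dots,u_n$ be i.i.d. with a law $\mu$ that is unknown to the method and may depend on $n$ and $z$. We assume no density, moments or bounded precision, so the entries can accumulate at arbitrarily fine scales. Table 1 gives the answer.

*Table 1. The optimal expected number of evaluations, in the worst case over $\mu$ and $z$.*

| Kept from one independent previous problem | Evaluations | Attained by |
|---|---|---|
| nothing | $\Theta(\log n)$ | improved bisection (Theorems 3, 4) |
| its root | $\Theta(\log n)$ | improved bisection (Theorems 3, 4) |
| its auxiliary function | $\Theta(1)$ | Section 3 (Theorem 2) |

Learning from earlier inputs is the idea of self-improving algorithms (Ailon et al., 2011). Predicting a position from the distribution is the idea of interpolation search, although searching a uniformly random table requires order $\log\log n$ probes (Yao & Yao, 1976). Our upper bounds allow any law $\mu$ on $\mathbb R$, so they also cover projection onto the simplex.

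**Notation:** We assume $n\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $\nu=n\mu$ and $G(\lambda)=\nu((\lambda,\infty))=\mathbb EN(\lambda)$. For $0<p<n$, let $a_p=\sup\{\lambda:G(\lambda)\ge p\}$, so that

$$G(a_p)\le p\le\nu([a_p,\infty)). \tag{2}$$

**Organization:** Section 2 proves the separation theorem, Section 3 presents the new algorithm, Section 4 treats improved bisection and the lower bounds, and Section 5 concludes.

## 2. Separation of the Root from the Entries

A Newton step is exact when no entry lies between the current point and the root. In this section, we show that polynomial accuracy typically suffices for this, whatever $\mu$ is.

### 2.1. Two Probabilistic Tools

Let $E_R$ be the event that

$$|N(\lambda)-G(\lambda)|\le\max(G(\lambda),R)^{2/3}\quad\text{for all }\lambda .$$

On this event, $N\le2\max(G,R)$.

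**Lemma 1** *For $R\ge1$, we have $\mathbb P(E_R)\ge1-C/R$.*

**Proof:** We may assume that $R$ is large. By the quantile transform, we can write $N(\lambda)=H(G(\lambda))$, where $H(x)$ counts the points below $x$ among $n$ independent uniform points of $[0,n]$. For an integer $k$, Chernoff's bound gives

$$\mathbb P\big(|H(k)-k|>\tfrac12\max(k,R)^{2/3}\big)\le2e^{-c\max(k,R)^{1/3}}.$$

Sum over $k$, and use the monotonicity of $H$ between integers. □

Denote $Q(X,\delta)=\sup_x\mathbb P(x\le X\le x+\delta)$. For a sum $S$ of $m$ independent copies of $X$, the inequality of Kesten (1969) states that

$$Q(S,\delta)\le\frac{C\,Q(X,\delta)}{\sqrt{m\,(1-Q(X,\delta))}}. \tag{3}$$

We use two consequences. The exponent $3/2$ in the second is familiar from Sárközy and Szemerédi (1965) and Halász (1977).

**Lemma 2** *Let $n/2\le m\le n$ and $\delta>0$.*

*i) If $\mathbb P(X=0)$ and $\mathbb P(X\ge\delta)$ are both at least $W/(2n)$, then $Q(S,2\delta)\le CW^{-1/2}$.*

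*ii) Let $\sigma$ be a measure of total mass $M$ that gives mass at most $2$ to each closed interval of length $\delta$. If the law of $X$ is at least $\sigma/n$, then $Q(S,2\delta)\le CM^{-3/2}$.*

**Proof:** For *i*), we have $1-Q(X,\delta/2)\ge W/(2n)$. Apply (3), and cover an interval of length $2\delta$ by four of length $\delta/2$.

For *ii*), assume $M\ge4$. Regard each summand as being drawn from $\sigma/M$ with probability $M/n$, and from another law otherwise. Except with probability $e^{-cM}$, at least $M/4$ summands are of the first kind. Condition on the kinds and on the summands of the second kind. Then apply (3) to the rest, each of which has concentration at most $2/M$. □

### 2.2. The Separation Theorem

There are about $W$ entries of rank about $W$, and Lemma 2*i* bounds the chance that $f$ nearly vanishes at one of them only by $W^{-1/2}$. A direct union bound therefore fails. However, entries that lie close together can be counted once, while entries that lie far apart improve the bound for all points to their left. Three applications of this observation give the main result of this section.

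**Theorem 1** *Let $R\le n/8$ be a power of two. With probability at least $1-CR^{-1/20}$, every entry with $2R\le G(u_i)\le n-R$ satisfies*

$$|f(u_i)|\ge|f(a_R)|\,G(u_i)^{-15}.$$

**Proof:** Assume $R\ge16$, and denote $d=|f(a_R)|$.

We first bound $|f|$ at the dyadic quantiles. Let $R\le p<q\le n/2$ be powers of two, and let $\delta=a_p-a_q$. If $\delta>0$, then (2) and Lemma 2*i* give $\mathbb P(|f(a_q)|\le\delta)\le Cp^{-1/2}$. On $E_R$, we have $|f(a_p)|\le|f(a_q)|+2q\delta$. Hence, on $E_R$ and outside an event of probability $Cp^{-1/2}$,

$$|f(a_p)|\le q^2|f(a_q)|. \tag{4}$$

This also holds when $\delta=0$. Requiring (4) for all pairs with $q\le p^2$ excludes probability at most $C\sum_p p^{-1/2}\log p\le CR^{-1/3}$. Every $q>R$ belongs to such a pair with $p=R$ or $p\le q^{2/3}$. By induction,

$$|f(a_q)|\ge dq^{-6}\quad\text{for all powers of two }q\in[R,n/2]. \tag{5}$$

Next, we cover $\{2R\le G\le n-R\}$ by blocks $B$, each with two parameters $W$ and $p$ that are powers of two:

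- For $2R\le W\le n/2$, take $B=\{W\le G<2W,\ G\le n/2\}$ and $p=W$.
- For $R\le W<n/2$, take $B=\{W\le n-G<2W,\ G>n/2\}$, and let $p$ be the largest power of two not exceeding $n/2$.

In both cases $p\ge\max(W,2R)$, and $B$ is a bounded interval in $(-\infty,a_p]$ on which $p\le G<4p$ and $n-G\ge W$. Apart from its smallest point, if it has one, $B$ has $\nu$-mass at most $W$. On $E_R$, the function $f$ is $8p$-Lipschitz to the right of any point of $B$.

Condition on the indices and values of the entries exceeding $a_R$. This fixes $d$, which we may assume positive. We may also assume that there are at most $2R$ such entries, since otherwise $E_R$ fails. The others, which we call *free*, number at least $3n/4$. They are i.i.d. with a law between $\mu$ and $2\mu$ on $(-\infty,a_R]$. Let $f^\circ$ be $f$ with one free entry omitted.

Fix a block, and set

$$\delta_j=dp^{-8-2j},\qquad\eta=dp^{-15}.$$

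Call an entry *close* if $|f(u_i)|<\eta$. When $E_R$ and (5) hold, a close entry in $B$ satisfies $a_p-u_i\ge(dp^{-6}-\eta)/(8p)\ge\delta_0$. It therefore lies in $B_0=B\cap(-\infty,a_p-\delta_0]$. It suffices to prove the conditional bound

$$\mathbb P(E_R\text{ holds and }B_0\text{ contains a close entry})\le CW^{-1/20}, \tag{6}$$

because each $W\ge R$ belongs to at most two blocks.

We construct intervals $B_0\supseteq B_1\supseteq B_2\supseteq B_3$, not depending on the free entries, such that

$$Q(f^\circ(\theta),2\delta_j)\le CW^{-e_j}\quad\text{for all }\theta\in B_j, \tag{7}$$

where $(e_0,e_1,e_2,e_3)=(0.5,\,0.675,\,0.9,\,1.2)$. For $j=0$, this is Lemma 2*i*, since $\nu([a_p,a_R])\ge p-R\ge W/2$ and $n-G(\theta)\ge W$.

Suppose that (7) holds for some $j\le3$. Cut $B_j$ into cells by a grid of half-open intervals of length $\delta_{j+1}$. Give a cell $I$ the weight $\omega(I)=\min(1,\nu(I))$. The total weight is at most $W+1$. We claim that

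$$\mathbb P(E_R\text{ holds and }I\text{ contains a close entry})\le C\omega(I)W^{-e_j}. \tag{8}$$

Given that a particular free entry equals $\theta\in I$, the value $f(\theta)$ has the law of $f^\circ(\theta)$. Summing over the free entries gives the bound $C\nu(I)W^{-e_j}$. Alternatively, fix any $\theta\in I$. The event in (8) implies $|f(\theta)|\le\eta+8p\delta_{j+1}\le\delta_j$. Since $f(\theta)$ is $f^\circ(\theta)$ plus an independent term, this has probability at most $CW^{-e_j}$. Thus (8) holds.

For $j\le2$, remove cells from the right end of $B_j$ until their total weight reaches $M_j$ or no cell remains, where

$$(M_0,M_1,M_2)=(W^{0.45},W^{0.6},W^{0.8}).$$

By (8), the removed cells contribute at most $C(M_j+1)W^{-e_j}\le CW^{-1/20}$ to (6). Let $B_{j+1}$ be the remainder.

If $B_{j+1}$ is nonempty, form $\sigma\le\nu$ by rescaling $\nu$ on each removed cell $I$ to have mass $\omega(I)$. This measure has mass at least $M_j$, and gives mass at most $2$ to each closed interval of length $\delta_{j+1}$. It lies to the right of every $\theta\in B_{j+1}$. For a free entry, the law of $(u_i-\theta)_+$ is therefore at least a translate of $\sigma/n$. Lemma 2*ii* now gives (7) for $j+1$.

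Finally, the cells of $B_3$ contribute at most $C(W+1)W^{-1.2}$. This proves (6). □

## 3. Projections in a Constant Number of Evaluations

### 3.1. The Algorithm

Let $w_1\ge\dots\ge w_n$ be the sorted entries of an independent previous vector with the same law. These are the breakpoints of the previous auxiliary function. Put $w_0=\infty$, $w_{n+1}=-\infty$ and $\tilde N(\lambda)=|\{1\le j\le n:w_j>\lambda\}|$. Our model of $f$ is a slightly steeper copy of the previous function:

$$F(\lambda)=\int_\lambda^\infty\varphi(t)\,dt,\qquad\varphi=\tilde N+3\tilde N^{2/3}. \tag{9}$$

It is piecewise linear and strictly decreasing on $(-\infty,w_1]$. Once it is tabulated, $F$ and $F^{-1}$ take $O(\log n)$ time to compute and need no evaluation. The extra slope is meant to keep the iterates to the left of the root. There the counts are largest, and so the relative error bound for the model is smallest.

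The algorithm runs rounds $b=1,2,4,8,\dots$, and stops as soon as an evaluation returns $f=0$. With $r=2^b$, round $b$ has two cases.

1. **End case:** $2r\ge n$, or $f(w_r)>0$, or $f(w_{n-r})<0$. At most $2r+1$ gaps $(w_{j+1},w_j)$ are candidates for containing the root. Find the right one by binary search. Starting from $\max(w_{j+1},u_{\max}-z)$, take $2b$ Newton steps $\lambda\leftarrow\lambda+f(\lambda)/N(\lambda)$.

2. **Middle case:** otherwise, $w_{n-r}<\lambda^\star<w_r$. Compute
$$\lambda_0=\max\big\{w_{n-r},\,F^{-1}\big(F(w_r)-2f(w_r)\big)\big\},$$
$$\lambda_{t+1}=F^{-1}\big(F(\lambda_t)-f(\lambda_t)\big),\qquad0\le t<b,$$
and take one Newton step from $\lambda_b$. Abandon the round if some $f(\lambda_t)$ is negative or some argument of $F^{-1}$ is not positive.

Round $b$ uses $O(b)$ evaluations.

### 3.2. The Number of Evaluations

By convexity, a Newton step from $\lambda<\lambda^\star$ never passes the root. If it does not land on the root, it passes an entry. Hence $k+1$ steps suffice when $(\lambda,\lambda^\star)$ contains $k$ entries. In particular, the algorithm terminates on every input.

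**Theorem 2** *For every $\mu$, $n$ and $z$, the number $T$ of evaluations satisfies $\mathbb P(T>t)\le Ce^{-ct}$, where the probability is over both vectors. In particular, $\mathbb ET\le C$.*

**Proof:** It suffices to show that, for large $b$, round $b$ fails with probability at most $C2^{-b/20}$.

We first consider the end case. Merge the two vectors, breaking ties at random. All interleavings are equally likely, so a given gap contains at least $k$ new entries with probability at most $\binom{2n-k}{n}/\binom{2n}{n}\le2^{-k}$. The end case involves only the gaps with $j<r$ or $j\ge n-r$. It therefore occurs and fails with probability at most $(2r+1)2^{-2b}\le3/r$.

Next, consider the middle case, and put $R=r/4<n/8$. Assume that $E_R$ holds for both vectors, that the conclusion of Theorem 1 holds, and that $G(w_{n-r})\le n-R$. The last condition can fail only if more than $4R$ old entries fall in $\{G>n-R\}$, a set of $\nu$-mass at most $R$. Together, these assumptions fail with probability at most $CR^{-1/20}$.

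For $\lambda<w_r$, we have $\tilde N(\lambda)\ge4R$, and thus $G(\lambda)\ge2R$. It follows that $w_r\le a_R$ and

$$D:=|f(w_r)|\le|f(a_R)|.$$

On the same range, $N$ and $\tilde N$ are both within $G^{2/3}$ of $G$. Since $R$ is large, we obtain $\varphi\ge G$ and

$$0\le\varphi-N\le6G^{2/3}\le G^{-1/4}\varphi. \tag{10}$$

In particular, $\varphi/2\le N\le\varphi$. Moving left from $w_r$ until $F$ has increased by $2D$ therefore increases $f$ by an amount in $[D,2D]$. Hence $0\le f(\lambda_0)\le D$.

Denote $s=G(\lambda^\star)\ge2R$. If $\lambda_t<\lambda^\star$, then (10) gives $F(\lambda_t)-F(\lambda^\star)\ge f(\lambda_t)$. Thus $\lambda_{t+1}$ is defined, lies in $(\lambda_t,\lambda^\star]$, and satisfies

$$f(\lambda_{t+1})=\int_{\lambda_t}^{\lambda_{t+1}}(\varphi-N)\le s^{-1/4}\int_{\lambda_t}^{\lambda_{t+1}}\varphi=s^{-1/4}f(\lambda_t).$$

For $b\ge64$, either the root has already been found or $f(\lambda_b)\le Ds^{-16}$.

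Suppose that $(\lambda_b,\lambda^\star)$ contains an entry, and let $u_i$ be the largest entry not exceeding $\lambda^\star$. Since $N(u_i)=N(\lambda^\star)$, the event $E_R$ gives $G(u_i)\le2s$. Since $w_{n-r}<u_i<w_r$, we also have $2R\le G(u_i)\le n-R$. Theorem 1 yields

$$f(u_i)\ge D(2s)^{-15}>Ds^{-16}\ge f(\lambda_b),$$

which is impossible because $f$ is nonincreasing. The final Newton step is therefore exact. □

## 4. Projections without the Previous Function

### 4.1. Improved Bisection

Improved bisection maintains an interval with $\lambda_1<\lambda^\star<\lambda_2\le u_{\max}$. Let $\lambda_T$ be the larger root of the tangents at the endpoints, ignoring a horizontal tangent, and let $\lambda_S$ be the root of the chord. Liu and Ye (2009) showed that $\lambda_1<\lambda_T\le\lambda^\star\le\lambda_S<\lambda_2$. An iteration evaluates $f$ at $\lambda_T$, $\lambda_S$ and their midpoint, and keeps the half of $[\lambda_T,\lambda_S]$ containing the root. We run it until it is exact.

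Call a sequence of entries $\lambda^\star+x_1,\dots,\lambda^\star+x_k$ a *chain* if all $x_j$ are positive and $x_{j+1}\le x_j/n^2$. Let $K$ be the greatest length of a chain.

**Lemma 3** *From any initial interval, improved bisection stops within $2+K(4\log_2n+3)$ iterations.*

**Proof:** After one iteration, $\lambda_2<u_{\max}$, so the tangent at $\lambda_2$ has slope at most $-1$. Its value at $\lambda^\star$ is $-\sum(u_i-\lambda^\star)$, summed over $u_i\in(\lambda^\star,\lambda_2]$. If the sum is empty, then $\lambda_T=\lambda^\star$.

Otherwise, let $x$ be its largest term, so that $\lambda^\star-\lambda_T\le nx$. In the next iteration, $f(\lambda_1)\le n^2x$. The chord has slope at most $-1$, so $\lambda_S-\lambda_1\le n^2x$. After $\lceil4\log_2n\rceil$ further iterations, the interval has length at most $x/n^2$. We repeat the argument, and the successive values of $x$ form a chain. □

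**Lemma 4** *For every $\mu$, $n$ and $z$, we have $\mathbb P(K>t)\le Ce^{-ct}$.*

**Proof:** Assume $n\ge5$, and let $R$ be a power of two. Define $A=(a_{2R},\infty)\cup\{G>n-R\}$ if $R\le n/8$, and $A=\mathbb R$ otherwise. In both cases, $\nu(A)\le8R$.

We first treat the entries outside $A$. An entry $u_i=\lambda^\star+x$ with $x>0$ satisfies $x\le|f(u_i)|\le nx$. If it lies outside $A$ and differs from $a_{2R}$, the conclusion of Theorem 1 gives $dn^{-16}\le x\le d$, where $d=|f(a_R)|$. Thus, except with probability $CR^{-1/20}$, every chain has at most ten members outside $A$.

Next, condition on the indices of the entries in $A$ and on the values of all the others. Except with probability $e^{-cR}$, there are $m\le16R$ entries in $A$. Generate them by drawing $2m$ independent values from their conditional law, and keeping each value according to a fair coin, conditioned on exactly $m$ being kept. This last event has probability at least $1/(2m+1)$.

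Fix the $2m$ values. For each value $\theta$, consider the positive differences between the other values and $\theta$. Let $h_1$ be the largest, and let $h_{j+1}$ be the largest that does not exceed $h_j/3$, as long as one exists.

Suppose that the kept values contain a chain of length $t+1$ ending at $\theta$. The differences $x_j-x_{t+1}$, for $j\le t$, decrease by factors of at least three. By induction, $h_j$ exists and is at least $x_j-x_{t+1}$. Therefore

$$h_t\ge(n^2-1)x_{t+1}>4|f(\theta)|.$$

Now use unconditioned coins, and fix all of them except the $t$ that correspond to $h_1,\dots,h_t$. Different outcomes of these $t$ coins give values of $f(\theta)$ at least $h_t/2$ apart. So at most one outcome has $|f(\theta)|<h_t/4$. Summing over $\theta$ and restoring the conditioning gives the bound $2m(2m+1)2^{-t}$. Altogether,

$$\mathbb P(K>t+10)\le CR^{-1/20}+CR^22^{-t}.$$

Take $R=2^{\lfloor t/3\rfloor}$. □

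The two lemmas give the following theorem.

**Theorem 3** *For every $\mu$, $n$ and $z$, improved bisection finds the exact root after $T$ evaluations, where $\mathbb P(T>t\log n)\le Ce^{-ct}$. In particular, $\mathbb ET=O(\log n)$.*

### 4.2. A Matching Lower Bound

**Theorem 4** *Consider any method, possibly randomized, that is also given the root of an independent problem with the same $\mu$ and $z$. For every large $n$, there is a law $\mu$ on $[0,10]$ for which, with $z=11$, it makes at least $c\log n$ evaluations in expectation.*

**Proof:** We choose $\mu$ at random. Let $\beta=2^{12}$, and let $L$ be the largest even integer with $(2\beta)^L\le\sqrt n$. Take independent uniform $\xi_1,\dots,\xi_L\in[1,2]$, and set

$$y_0=0,\qquad y_j=\sum_{i\le j}\beta^{-i}\xi_i<1.$$

The law $\mu$ puts mass $1/n$ at $10$, and divides the rest among $y_1,\dots,y_L$ in proportion to $2^{-j}$.

Let $n_j$ be the number of current entries at $y_j$. With probability at least $c$, the previous vector has exactly two entries at $10$, the current one has exactly one, and each $n_j$ is within a factor of two of its mean. The counts are independent of $\boldsymbol\xi$. Fix such counts, and fix the random choices of the method.

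The previous root is then $4.5$ and $u_{\max}=10$, so neither reveals anything about $\boldsymbol\xi$. Since $n_L\ge2\beta^L$, we have $f(y_{L-1})>0>f(y_L)$.

Denote $N_j=\sum_{i\ge j}n_i$ and $M_j=\sum_{i\ge j}n_iy_i/N_j$, and define

$$\zeta_j=\beta^j(M_j-y_{j-1})=\xi_j+\sum_{i>j}\frac{N_i}{N_j}\beta^{j-i}\xi_i .$$

This change of variables has determinant one, so $\boldsymbol\zeta$ has density at most one, supported in $[1,3]^L$. Moreover,

$$M_j=\sum_{i\le j}\gamma_i\beta^{-i}\zeta_i,\qquad\gamma_1=1,\quad\gamma_i=\frac{n_{i-1}}{N_{i-1}}\ge\frac18\ \ (i\ge2). \tag{11}$$

Thus $\zeta_1,\dots,\zeta_j$ determine $M_1,\dots,M_j$ and $y_1,\dots,y_{j-1}$.

Define the *depth* of $\lambda$ as the least $j\ge1$ with $y_j>\lambda$, or as zero if there is none. The root has depth $L$. An evaluation of depth $j\ge1$ is determined by $\lambda$, $j$ and $M_j$, and one of depth zero by $\lambda$ alone.

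Consider the first $L/2$ evaluations, repeating the last one if the method stops early. Their *pattern* records, for each evaluation, whether its depth is zero and the greatest depth reached so far. There are at most $2^{L/2}\cdot2^{3L/2}=4^L$ patterns.

Fix a pattern that reaches depth $L$. By induction, a point chosen when the greatest depth is $j$ is a function of $\zeta_1,\dots,\zeta_j$. Suppose that this point $\lambda$ raises the greatest depth to $k$. If $k\ge2$, then $0\le M_k-\lambda\le3\beta^{-k}$. By (11), given the other coordinates up to $k$, this confines $\zeta_{j+1}$ to an interval of length $24\beta^{j+1-k}$. The same is trivially true for $k=1$.

Given the earlier coordinates, the block $(\zeta_{j+1},\dots,\zeta_k)$ therefore lies in a set of volume at most $24(2/\beta)^{k-j-1}$. There are at most $L/2$ blocks, so the pattern has probability at most $(48/\beta)^{L/2}$.

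Hence the root is found within $L/2$ evaluations with conditional probability at most $4^L(48/\beta)^{L/2}\le2^{-L}$. The expected cost, averaged over $\boldsymbol\xi$, is at least $cL$, and some $\boldsymbol\xi$ attains this bound. □

### 4.3. Discussions

Theorem 3 relies on the tangent at the right endpoint. Newton's method alone can be exponentially slower. The next example is an i.i.d. counterpart of the worst-case example of Condat (2016).

**Proposition 1** *For some $\mu$ and $z$, Michelot's algorithm (Newton's method started below all the entries) takes $\Omega(n)$ steps in expectation.*

**Proof:** Let $z=2$, and let $\mu$ be uniform on $\{2\}\cup\{1-n^{-2j}:1\le j<n\}$. With probability at least $1/(2e)$, exactly two entries equal $2$, and then $\lambda^\star=1$. If the smallest entry above the current iterate is $1-x<1$, the next iterate is at most $1-x/n<1-x/n^2$. Each step thus passes at most one distinct value, and the conditional expected number of distinct values is $\Omega(n)$. □

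Some assumption on the input is also necessary.

**Proposition 2** *For any deterministic method and any previous vector, some input requires at least $n/2-1$ evaluations.*

**Proof:** Take $z=1$. Begin with one entry at $2$ and a cluster of $n-1$ entries at the root $\theta=1$. Answer evaluations at points other than $\theta$ from the current vector.

Suppose that $\theta$ is requested when the cluster has $m\ge3$ entries and $k$ entries lie above it. Move one cluster entry to $\theta+(k+1)\epsilon$, one to $\theta-(k+m-1)\epsilon$, and the others to $\theta+\epsilon$. Their sum is unchanged, so all earlier answers remain valid for small $\epsilon>0$. The new root is $\theta+\epsilon$, and it carries a cluster of $m-2$ entries. Answer from the new vector. This can be done $\lfloor n/2\rfloor-1$ times, after which one more evaluation is still needed. □

Finally, a small summary of the previous vector is enough.

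**Corollary 1** *For fixed $0<\varepsilon\le1/3$, keeping $O(n^\varepsilon)$ of the values $w_j$ suffices for $O(1)$ expected evaluations, with constants depending only on $\varepsilon$.*

**Proof:** Keep the first and last $\lceil n^\varepsilon\rceil+1$ values, and those of ranks $j_1=1$, $j_{k+1}=j_k+\lceil j_k^{1-\varepsilon}\rceil$. They determine an upper bound on $\tilde N$ that is at most $\tilde N+\tilde N^{1-\varepsilon}$. Use this bound in (9). For large $b$, we have $0\le\varphi-N\le G^{-\varepsilon/2}\varphi$ in place of (10), and the proof of Theorem 2 applies.

Run only the rounds with $r\le n^\varepsilon$, which use only kept values. They all fail with probability $O(n^{-\varepsilon/40})$, in which case we run improved bisection. By Theorem 3 and the Cauchy–Schwarz inequality, this adds $O(n^{-\varepsilon/80}\log n)$ to the expectation. □

## 5. Conclusion

For i.i.d. entries from an unknown distribution, improved bisection attains the optimal order $\Theta(\log n)$ of evaluations. The previous root does not improve this order, whereas the previous auxiliary function reduces it to a constant.

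The constants in our proofs are large, and we have not tested the algorithm numerically. Two extensions remain open. One is to independent entries with different distributions. The other is to the nonconvex auxiliary function that Liu and Ye (2009) use for their specialized polyhedra; our upper bounds cover only its two convex parts.
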